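# The Evaluation Complexity of Path-Following for Degenerate Parametric Optimization Problems under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kungurtsev and Jäschke proved a one-step estimate for following the solution of a parametric nonlinear program with nonunique multipliers. They assumed two constraint qualifications and a strong second-order condition, and asked which conditions give uniformity and finite termination. We replace these three hypotheses by one: an $\ell_1$ penalty function grows uniformly, with order $q<d+1$, away from a continuously moving compact solution set. Here the data have Lipschitz derivatives of order $d\ge2$. Solutions may bifurcate, and second-order sufficiency may fail for every multiplier. If the solution sets have boundedly many points, a predictor-corrector method started near them keeps the optimality residual below $\epsilon$ on every sufficiently fine parameter grid with $O(\epsilon^{-1/d})$ derivative evaluations in total. For general compact solution sets, a multilevel variant loses only a power of $\log(1/\epsilon)$. No deterministic method improves the order $\epsilon^{-1/d}$, already for $q=2$, and this order is unattainable for $q>d+1$. The subproblems are nonconvex in general. Under the hypotheses of Kungurtsev and Jäschke, even without constant rank, each is solved by $O(\log(1/\epsilon))$ convex quadratic programs.

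**Key words.** parametric optimization, path-following, degeneracy, growth condition, evaluation complexity

**AMS subject classifications.** 90C30, 90C31, 90C60

## 1. Introduction

Let $f:\mathbb R^n\times\mathbb R\to\mathbb R$ and $c:\mathbb R^n\times\mathbb R\to\mathbb R^m$, and let $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. The subject of this paper is the family of problems

$$
\min_x\ f(x,t)\quad\text{subject to}\quad c_i(x,t)=0,\ i\in\mathcal E,\qquad c_i(x,t)\ge0,\ i\in\mathcal I. \tag{1.1}
$$

Given a grid $0=t_0<\dots<t_N=1$, which may be arbitrarily fine, we want an approximate primal-dual solution at every $t_k$. Cost is measured in *evaluations*. One evaluation returns $f$, $c$, and their derivatives up to order $d$ at one point $(x,t)$. The usual second-order methods have $d=2$.

We show that under a growth condition the worst-case number of evaluations has the same order as for an unconstrained, strongly convex problem in one variable. This holds up to a constant if the number of solutions being followed is bounded, and up to logarithms otherwise.

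### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, $B(z,\tau)$ is a closed ball, and $d_H$ is the Hausdorff distance. The columns of $\nabla_xc$ are the constraint gradients. Total variation is denoted by $\operatorname{Var}$. A real function on an interval has *at most $D$ monotone pieces* if its domain can be partitioned into at most $D$ intervals, possibly single points, on each of which it is monotone. Such a function need not be continuous.

### 1.2. Definitions

As in [15], the optimality residual is

$$
\eta(x,y,t)=\big\|\big(\nabla_xf(x,t)-\nabla_xc(x,t)y,\ \ c_{\mathcal E}(x,t),\ \ \min(c(x,t),y)_{\mathcal I}\big)\big\|_\infty .
$$

If it vanishes, $x$ is a KKT point and $y$ is a multiplier. The Lagrangian is $\mathcal L=f-y^Tc$.

**Definition 1.1.** Let $x$ be feasible at $t$.

1. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds if $y=0$ is the only solution of $\nabla_xc(x,t)y=0$ that has $y_{\mathcal I}\ge0$ and vanishes on the inactive constraints.
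2. The *constant rank constraint qualification* (CRCQ) holds if each subfamily of the gradients $\nabla_xc_i$ of the equality and active constraints has constant rank near $(x,t)$.
3. The *general strong second-order sufficient condition* (GSSOSC) holds if $x$ is a KKT point and, for every multiplier $y$, the matrix $\nabla^2_{xx}\mathcal L(x,y,t)$ is positive definite on $\{\xi:\nabla_xc_i(x,t)^T\xi=0\text{ whenever }i\in\mathcal E\text{ or }y_i>0\}$.

The constraint violation and the $\ell_1$ penalty function are

$$
v(c)=\sum_{i\in\mathcal E}|c_i|+\sum_{i\in\mathcal I}\max(-c_i,0),\qquad \phi_\rho(x,t)=f(x,t)+\rho\,v(c(x,t)).
$$

A point is *stationary* for $\phi_\rho(\cdot,t)$ if $\nabla_xf=\nabla_xc\,y$ there for some $y\in-\rho\,\partial v(c)$. Local minimizers are stationary [22, Chapter 10]. Any such $y$ satisfies $\|y\|_\infty\le\rho$ and $y_{\mathcal I}\ge0$, and $y_i=0$ if $i\in\mathcal I$ and $c_i>0$.

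**Definition 1.2.** Sets $X(t)$ of feasible points, $t\in[0,1]$, satisfy the *growth condition of order $q\ge1$* if there are $\rho_0,K\ge0$, $\kappa>0$, and $R_0\in(0,1]$ such that

$$
\phi_{\rho_0}(x,t)-f(\bar x,t)\ \ge\ \kappa\operatorname{dist}(x,X(t))^q-K\|x-\bar x\|^{d+1} \tag{1.2}
$$

for all $t\in[0,1]$, $\bar x\in X(t)$, and $x\in B(\bar x,R_0)$.

The last term allows nearby branches to have slightly different objective values. Inequality (1.2) implies that each $\bar x\in X(t)$ has a multiplier with $\|y\|_\infty\le\rho_0$. The full multiplier set may be unbounded.

## 2. Background

### 2.1. Previous results and contribution of this paper

Tracking estimates for (1.1) are usually derived from strong regularity; see, e.g., [26]. In that setting Dontchev, Krastanov, Rockafellar, and Veliov [7] obtained constants that are uniform along the path, and an error $O(h^4)$ at the nodes of an Euler–Newton method with step $h$. Roubal and Valdman [23] work instead with strong metric subregularity and semismoothness*. Applied to the KKT system, both regularity notions force the multiplier to be unique. For unconstrained strongly convex problems with additional smoothness, Liu and Grigas [16] compute a whole path with residual $\epsilon$ from $O(\epsilon^{-1/2})$ Hessian evaluations.

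Kungurtsev and Jäschke [15] admitted nonunique multipliers. Their Theorem 4.8 assumes the MFCQ, the CRCQ, and the GSSOSC. It states that one step reduces the residual from $\eta$ to $\eta^{1+\gamma}$, where $0<\gamma<1$. The parameter step must be small, the iterate must be close to the solution and to a particular vertex multiplier, and the support of that multiplier must be known. The thresholds depend on $t$, so finite termination does not follow. In their section 4.2 they ask whether a uniform result holds, and what the weakest conditions for one would be. Recently Kungurtsev [14] proved a quadratic tracking estimate with a uniform constant. It assumes the MFCQ, a relaxed constant rank condition, uniform strong second-order sufficiency, and a cover by regular working sets accessible to the algorithm.

For a fixed $t$, growth conditions are known to give fast local convergence. Anitescu [1, 2] studied the MFCQ together with quadratic growth and obtained superlinear convergence from quadratically constrained subproblems. Regularized Taylor models come from [18, 4], and the relation between model degree and growth order appears in [24, 10]. Our subproblem and our one-step estimate adapt these ideas. Reusing derivatives over several samples is familiar from real-time optimal control [5].

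The main contribution is Theorem 4.6, which gives finite termination and bounds the total number of evaluations under growth of order $q<d+1$. None of the conditions in Definition 1.1 is assumed. Theorem 4.7 gives a matching lower bound and shows that growth of order $q>d+1$ does not suffice for this count. Thus, on the scale of growth conditions, only the endpoint $q=d+1$ is left undecided. Proposition 5.1 shows that the setting of [15] is a special case, in which our step satisfies a uniform quadratic version of their estimate. Our algorithm differs from theirs, and we make no claim about finite termination of the latter.

The difficulty in counting evaluations is that (1.2) yields only Hölder continuity of $X(\cdot)$, which by itself gives the bound $O(\epsilon^{-q/d})$. To do better we use Yomdin's principle of replacing smooth data by Taylor polynomials and applying semialgebraic bounds [25].

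### 2.2. Illustrative example

Consider

$$
\min_x\ x_1^3\quad\text{subject to}\quad x_1^2-x_2^2=t-\tfrac12,\qquad 2x_1x_2=0. \tag{2.1}
$$

Identify $x$ with the complex number $x_1+ix_2$. The local solutions form the set $X(t)=\{\pm\sqrt{t-1/2}\}$. Two branches meet at $t=1/2$ with infinite speed and leave at a right angle. At the meeting point both constraint gradients vanish, and the MFCQ and the CRCQ fail. Every $y\in\mathbb R^2$ is a multiplier there, and $\nabla^2_{xx}\mathcal L$ has trace zero. Hence no multiplier satisfies second-order sufficiency.

Nevertheless (1.2) holds. Let $\bar x\in X(t)$ and $|x-\bar x|\le1$, and let $\hat x\in X(t)$ be nearest to $x$. Then $|x|\le2$ and $|x+\hat x|\ge\max(|x|,|\hat x|,|x-\hat x|)$. It follows that

$$
v\ge|x-\hat x|\,|x+\hat x|\ge|x-\hat x|^2,\qquad |x_1^3-\hat x_1^3|\le6v .
$$

If $\hat x\ne\bar x$, then $\hat x=-\bar x$ and $|\hat x_1^3-\bar x_1^3|\le2|x-\bar x|^3$. So (1.2) holds with $d=q=2$, $\rho_0=7$, $K=2$, and $\kappa=R_0=1$.

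## 3. Algorithm

### 3.1. Overview

The method stores the Taylor polynomials of the data at a *base point* $w=(z,s)$. At a new parameter value it minimizes a model built from them; this is the predictor. A result close to the base point is accepted without any evaluation. Otherwise the result becomes the new base point and the minimization is repeated; this is the corrector. Multipliers are computed afterwards and never enter the model, so their jumps have no effect on the primal iterates.

### 3.2. Algorithm description

Fix positive parameters $\rho$, $M$, and $R$. Let $f^w,c^w$ be the Taylor polynomials of degree $d$ in $(x,t)$ at $w$, and put $\phi^w_\rho=f^w+\rho v(c^w)$.

#### 3.2.1. Predictor and corrector

Both use the subproblem

$$
\min_{x\in B(z,R)}\ \psi(x):=\phi_\rho^w(x,t)+M\|x-z\|^{d+1}. \tag{ModelStep}
$$

A *$\delta$-solution* is a point $x\in B(z,R)$ with $\psi(x)\le\min_{B(z,R)}\psi+\delta^{2d}$. Its *displacement* is $\sigma=\|x-z\|+|t-s|$.

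#### 3.2.2. Multiplier step

Given a $\delta$-solution $x$, we solve the linear program

$$
\begin{aligned}
\min_y\quad&\|\nabla_xf^w(x,t)-\nabla_xc^w(x,t)y\|_\infty\\
\text{subject to}\quad&\|y\|_\infty\le\rho,\quad y_{\mathcal I}\ge0,\quad y_i=0\ \text{ if } i\in\mathcal I\text{ and }c_i^w(x,t)>M\delta^d .
\end{aligned} \tag{MultLP}
$$

**Algorithm 1.** Input: a starting point $z_0$, a radius $r$, and the grid.

Set $w=(z_0,0)$ and $\delta=r/12$, and evaluate at $w$. For $k=0,\dots,N$:

1. Find a $\delta$-solution $x$ of (ModelStep) for $w$ and $t_k$.
2. If $\sigma>r$, reject it: set $w=(x,t_k)$, evaluate at $w$, and return to step 1.
3. Otherwise accept $x_k=x$ and compute $y_k$ from (MultLP).

#### 3.2.3. Multilevel variant

If $X(t)$ is a continuum, the base points may drift along it. To control this drift, we take each new base point from a coarser model that is renewed less often.

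**Algorithm 2.** Input: $z_0$, radii $r\le r_0<1$, an exponent $\gamma>1$, and the grid.

Put $r_j=\max(r,r_{j-1}^\gamma)$, and let $S$ be the first index with $r_S=r$. Level $j$ has its own base point $w_j$ and tolerance $\delta_j=r_j/12$. Set $w_0=(z_0,0)$ and evaluate there. For $k=0,\dots,N$:

1. Run steps 1 and 2 of Algorithm 1 with $w_0,r_0,\delta_0$ until a point $u_0$ is accepted.
2. For $j=1,\dots,S$, do the following. If $k>0$, find a $\delta_j$-solution $u_j$ for $w_j$ and $t_k$. If $k=0$ or its displacement exceeds $r_j$, *renew* level $j$: set $w_j=(u_{j-1},t_k)$, evaluate there, and let $u_j$ be a $\delta_j$-solution for the new $w_j$ and $t_k$.
3. Set $x_k=u_S$ and compute $y_k$ from (MultLP) with $w_S$ and $\delta_S$.

## 4. Convergence of the path-following algorithms

### 4.1. Preliminaries

We use three standard facts of real algebraic geometry.

**Lemma 4.1** (see [8, Chapters 2, 3, and 6]).

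1. *A set defined from semialgebraic sets by a first-order formula is semialgebraic.*
2. *A semialgebraic family of nonempty sets has a semialgebraic selection.*
3. *If $u(t,\lambda)$ is a semialgebraic real function of $t\in\mathbb R$ and a parameter vector $\lambda$, there is a $D$ such that every $u(\cdot,\lambda)$ has at most $D$ monotone pieces.*

The next lemma passes from approximation by piecewise monotone functions to bounded variation. Its proof uses the truncated variation of [17].

**Lemma 4.2.** *Let $q\ge1$ and $p>1$, and let $g_1,\dots,g_Q:[0,1]\to\mathbb R$ satisfy $|g_l(s)-g_l(t)|\le H|s-t|^{1/q}$. Suppose that, whenever $0<\omega\le\omega_1$ and all the $g_l$ have oscillation at most $\omega$ on a closed interval, each $g_l$ is within $C\omega^p$ on that interval of a function with at most $D$ monotone pieces. Then $\sum_l\operatorname{Var}g_l$ is bounded in terms of $Q,H,q,p,\omega_1,C,D$.*

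*Proof.* For $\theta>0$ let $V_l(\theta)$ be the supremum of $\sum_i(|g_l(b_i)-g_l(a_i)|-\theta)$ over finite, possibly empty, families of nonoverlapping intervals $[a_i,b_i]$. As $\theta\downarrow0$, it increases to $\operatorname{Var}g_l$. Put $V=1+\sum_lV_l$. An increment that exceeds $\theta$ is at most $\theta^{1-q}H^q(b_i-a_i)$, so

$$
V(\theta)\le1+QH^q\theta^{1-q}. \tag{4.1}
$$

Define $\omega$ by $\theta=2C\omega^p$. Since $p>1$, there is $\theta_0>0$ such that $4\theta\le\omega\le\min(\omega_1,1)$ for all $\theta\le\theta_0$. Fix such a $\theta$.

Divide $[0,1]$ from left to right, ending an interval as soon as the oscillation of some $g_l$ on it reaches $\omega$. Let $P$ be the number of intervals. Each but the last contributes $\omega/2$ to some $V_l(\omega/2)$. Hence

$$
P\le 2V(\omega/2)/\omega\le2V(2\theta)/\omega .
$$

Joining the approximations on these intervals gives a function $u_l$ within $\theta/2$ of $g_l$, with at most $DP$ monotone pieces. In particular $V_l(\theta)\le\operatorname{Var}u_l$.

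A variation sum for $u_l$ is unchanged if we keep only the first and last partition point in each monotone piece. At most $2DP$ increments then remain, and each satisfies $|\Delta u_l|\le(|\Delta g_l|-2\theta)+3\theta$. Thus $\operatorname{Var}u_l\le V_l(2\theta)+6DP\theta$. Summing over $l$,

$$
V(\theta)\le V(2\theta)\Big(1+12QD\frac\theta\omega\Big)=V(2\theta)\big(1+12QD(2C)^{1/p}\theta^{1-1/p}\big).
$$

The product of these factors over $\theta=2^{-k}\theta_0$, $k\ge1$, converges. Together with (4.1) at $\theta_0$, this proves the lemma. ∎

### 4.2. Convergence of Algorithms 1 and 2

Fix an integer $d\ge2$. The hypotheses are as follows.

**Assumption 1.** For $t\in[0,1]$, $X(t)$ is a nonempty compact set of feasible points of (1.1), and $X(\cdot)$ is continuous with respect to $d_H$.

**Assumption 2.** There is an open convex set $\Omega$ containing every point within distance $1$ of some $X(t)$, such that on $\Omega\times[0,1]$ the derivatives of $f$ and $c$ of orders $1,\dots,d$ are bounded by $G$, and those of order $d$ are Lipschitz with constant $G$.

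**Assumption 3.** The growth condition (1.2) holds with $1\le q<d+1$.

We call $n,m,d,G,q,\rho_0,\kappa,K,R_0$ the *problem constants*, and we write

$$
\nu=d+1,\qquad p=\nu/q>1 .
$$

Fix $\rho\ge\rho_0+1$. By Taylor's theorem there is $L\ge1$, depending only on $n,m,d,G,\rho$, such that for $w=(z,s)$ and $(x,t)$ in $\Omega\times[0,1]$ with $\|x-z\|\le1$, the following hold at $(x,t)$:

$$
|f-f^w|+\rho\|c-c^w\|_1\le L(\|x-z\|^\nu+|t-s|^\nu), \tag{4.2}
$$

$$
\|\nabla_x(f-f^w)\|+\rho\sum_i\|\nabla_x(c_i-c_i^w)\|\le L(\|x-z\|+|t-s|)^d, \tag{4.3}
$$

$$
\max_i\|\nabla_xc_i^w\|\le L,\qquad\|\nabla^2_{xx}f^w\|+\rho\sum_i\|\nabla^2_{xx}c_i^w\|\le L. \tag{4.4}
$$

Throughout, the parameters of the algorithms satisfy

$$
\rho\ge\rho_0+1,\qquad M\ge2(L+2^dK),\qquad 0<R\le R_0/2. \tag{4.5}
$$

Unless stated otherwise, constants in this section depend only on the problem constants and on $\rho,M,R$.

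**Lemma 4.3.** *There is $H\ge1$ such that $d_H(X(s),X(t))\le H|s-t|^{1/q}$ for all $s,t\in[0,1]$.*

*Proof.* Choose $R_1\in(0,R_0]$ with $4KR_1^{\nu-q}\le\kappa$, and let $G'>0$ be a Lipschitz constant of $\phi_{\rho_0}$ in $t$. Fix $\bar x\in X(t)$, and let $a(s)=\operatorname{dist}(\bar x,X(s))$ be attained at $\hat x$. If $a=a(s)\le R_1$, then (1.2) gives

$$
\phi_{\rho_0}(\bar x,s)-\phi_{\rho_0}(\hat x,s)\ge\kappa a^q-Ka^\nu,\qquad \phi_{\rho_0}(\hat x,t)-\phi_{\rho_0}(\bar x,t)\ge-Ka^\nu .
$$

Adding these, we obtain $\kappa a^q\le4G'|s-t|$. The function $a(\cdot)$ is continuous and vanishes at $t$. It therefore cannot reach $R_1$ while $|s-t|<\kappa R_1^q/(4G')$. By symmetry the claim follows for such $s,t$, and the general case follows by subdividing the interval between them. ∎

The solution sets can be approximated by sets that depend only on the Taylor polynomials. With $C_1=4L+2^\nu K$, define for every $t\in\mathbb R$ the nonempty compact set

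$$
Z(w,\tau,t)=\Big\{x\in B(z,\tau):\ \phi^w_{\rho_0}(x,t)\le\min_{B(z,\tau)}\phi^w_{\rho_0}(\cdot,t)+C_1\tau^\nu\Big\}.
$$

Regard $z,\tau,\rho_0,C_1$, and the coefficients of $f^w,c^w$ as parameters. By Lemma 4.1, these sets then belong to a single semialgebraic family determined by $n,d,\mathcal E,\mathcal I$.

**Lemma 4.4.** *Let $s,t\in[0,1]$, $0<\tau\le R_0/2$, and $|t-s|\le\tau$, and suppose that $X(t)$ meets $B(z,\tau)$. Then $X(t)\cap B(z,\tau)\subset Z(w,\tau,t)$, and every point of $Z(w,\tau,t)$ is within $C_2\tau^p$ of $X(t)$, where $C_2=(2C_1/\kappa)^{1/q}$.*

*Proof.* For $\bar x\in X(t)\cap B(z,\tau)$ and $x\in B(z,\tau)$, (1.2) and (4.2) give

$$
\phi^w_{\rho_0}(x,t)-\phi^w_{\rho_0}(\bar x,t)\ge\kappa\operatorname{dist}(x,X(t))^q-C_1\tau^\nu .
$$

Taking $x$ to be a minimizer proves the inclusion. For $x\in Z(w,\tau,t)$ the left side is at most $C_1\tau^\nu$, which proves the distance bound. ∎

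Our first theorem concerns a single step. Its constants do not depend on $t$, and it needs no multiplier estimate as input.

**Theorem 4.5.** *Let Assumptions 1–3 and (4.5) hold. There are $e_0,C_0>0$ with the following property. Let $s,t\in[0,1]$, $\delta\ge0$, and*

$$
e:=\operatorname{dist}(z,X(t))+|t-s|+\delta\le e_0 .
$$

*Then every $\delta$-solution $x$ of (ModelStep), and every solution $y$ of (MultLP), satisfy*

$$
\sigma\le3e,\qquad e\le2(\sigma+\delta), \tag{4.6}
$$

$$
\operatorname{dist}(x,X(t))\le C_0e^p\le e/2,\qquad v(c(x,t))\le C_0e^{d+1},\qquad\eta(x,y,t)\le C_0e^d. \tag{4.7}
$$

By (4.6), the displacement is a computable two-sided estimate of the unknown error $e$. This justifies the acceptance test and leads to the main result.

**Theorem 4.6.** *Let Assumptions 1–3 and (4.5) hold, and let $1<\gamma<p$. There are $r_0,h_0,C>0$, which may also depend on $\gamma$, with the following property. Let $0<r\le r_0$ and $\operatorname{dist}(z_0,X(0))\le r_0$, and take any grid with $\max_k(t_{k+1}-t_k)\le h_0$.*

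1. *Both algorithms terminate, and for every $k$,*
$$
\eta(x_k,y_k,t_k)\le Cr^d,\qquad v(c(x_k,t_k))\le Cr^{d+1},\qquad\operatorname{dist}(x_k,X(t_k))\le Cr^{(d+1)/q}.
$$
2. *If every $X(t)$ has at most $J$ points, Algorithm 1 makes at most $C_J/r$ evaluations, where $C_J$ depends in addition on $J$.*
3. *With no restriction on the cardinality or dimension of $X(t)$, Algorithm 2 makes at most $Cr^{-1}\log^\beta(1/r)$ evaluations, where $\beta$ depends only on $n,m,d,\gamma$.*

Take $r$ proportional to $\epsilon^{1/d}$. The residual is then at most $\epsilon$ at every grid point, and the two counts become $O(\epsilon^{-1/d})$ and $O(\epsilon^{-1/d}\log^\beta(1/\epsilon))$. Neither depends on $N$. For example, (2.1) is followed through its bifurcation with $O(\epsilon^{-1/2})$ evaluations.

For the lower bounds, let $\mathcal P(q,G,\kappa)$ be the class of unconstrained problems in one variable that have a unique minimizer for each $t$ and satisfy Assumptions 1 and 2 and (1.2), with $K=0$ and $R_0=1$. Consider deterministic methods that know the grid and the minimizer at $t=0$, access $f$ only by evaluations, and return $\eta\le\epsilon$ at every grid point for every problem in the class. Let $E(\epsilon)$ be the least worst-case number of evaluations of such a method, over the class and over all grids.

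**Theorem 4.7.** *For every $q\ge2$ there are $G,\kappa$ for which $\liminf_{\epsilon\downarrow0}\epsilon^{1/d}E(\epsilon)>0$. For every $q>d+1$ there are $G,\kappa$ for which $\epsilon^{1/d}E(\epsilon)\to\infty$.*

### 4.3. Proofs of results

*Proof of Theorem 4.5.* Take $e_0\le R/4$. Let $\bar x\in X(t)$ be nearest to $z$, and put $a=\|\bar x-z\|$, $b=\|x-z\|$, and $h=|t-s|$. Then $\bar x\in B(z,R)\subset\Omega$ and $\|x-\bar x\|\le R_0$. Since $\delta^{2d}\le\delta^\nu$, we have $\psi(x)\le\psi(\bar x)+\delta^\nu$. By (4.2),

$$
\phi_\rho(x,t)+(M-L)b^\nu\le f(\bar x,t)+(M+L)a^\nu+2Lh^\nu+\delta^\nu .
$$

On the other hand, (1.2) and $\rho\ge\rho_0+1$ give

$$
\phi_\rho(x,t)\ge f(\bar x,t)+\kappa\operatorname{dist}(x,X(t))^q+v(c(x,t))-2^dK(a^\nu+b^\nu).
$$

Combining these with (4.5) yields

$$
\kappa\operatorname{dist}(x,X(t))^q+v(c(x,t))+\tfrac M2b^\nu\le\tfrac{3M}2e^\nu .
$$

This proves the bounds on the distance and the violation. It also gives $b\le2e$, and so $\sigma\le3e$.

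To bound the residual, let $x'$ minimize $\psi+\|\cdot-x\|^2$ over $B(z,R)$. Then $\|x'-x\|^2\le\psi(x)-\psi(x')\le\delta^{2d}$, so $\|x'-z\|\le3e<R$. Thus $x'$ is an interior minimizer, and there is $y'\in-\rho\,\partial v(c^w(x',t))$ with

$$
\|\nabla_xf^w(x',t)-\nabla_xc^w(x',t)y'\|\le\nu M(3e)^d+2\delta^d .
$$

If $i\in\mathcal I$ and $c_i^w(x,t)>M\delta^d$, then $c_i^w(x',t)>0$ by (4.4), so $y_i'=0$. Hence $y'$ is feasible for (MultLP). By (4.4) its objective value is at most $\nu M(3e)^d+(2+L)\delta^d$. With (4.3), this shows that the first block of $\eta(x,y,t)$ is $O(e^d)$.

The second block is at most $v(c(x,t))$. For $i\in\mathcal I$ we have $\min(c_i,y_i)\ge-v(c(x,t))$. Moreover, either $y_i=0$ or $c_i(x,t)\le M\delta^d+L\sigma^\nu$. So the third block is $O(e^d)$ as well.

These estimates fix $C_0$. Decrease $e_0$ so that $C_0e_0^{p-1}\le1/2$. Then $a\le b+\operatorname{dist}(x,X(t))\le b+e/2$, which gives $e\le2(\sigma+\delta)$. ∎

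Parts 2 and 3 of Theorem 4.6 each need one more lemma. The first is an analogue of the bounded variation of roots of smooth functions and polynomials [11, 19]. Describing finite sets by Lipschitz real coordinates is an idea found in [13].

**Lemma 4.8.** *If every $X(t)$ has at most $J$ points, then $\sum_id_H(X(s_i),X(s_{i+1}))\le\ell_J$ for every nondecreasing finite sequence $(s_i)$ in $[0,1]$, where $\ell_J$ depends only on $J$ and the problem constants.*

*Proof.* We may take $\rho=\rho_0+1$. For a nonempty compact $A\subset\mathbb R$, let $\mu_j(A)$ be the least total length of $j$ closed intervals covering $A$. Enlarging the intervals shows that $\mu_j$ is $2j$-Lipschitz with respect to $d_H$. If $|A|\le J$, then $\mu_j(A)-\mu_{j+1}(A)$ is the $j$th largest gap between consecutive points of $A$, or zero if there is none. Every point of $A$ is therefore one of the numbers

$$
\min A+\sum_{j\in T}(\mu_j(A)-\mu_{j+1}(A)),\qquad T\subset\{1,\dots,J-1\}. \tag{4.8}
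$$

Let $\pi_i$ be the coordinate projections. For a nonempty compact $A\subset\mathbb R^n$, let $\Phi(A)$ have the components $\min\pi_iA$ and $\mu_j(\pi_iA)/(2J)$, for $i\le n$ and $j\le J$. Each component is $1$-Lipschitz. Put $g(t)=(t,\Phi(X(t)))$.

Suppose that every component of $g$ has oscillation at most $\omega$ on an interval $I$. We claim that

$$
d_H(X(s),X(t))\le C_3\omega\quad\text{for } s,t\in I,\qquad C_3=\sqrt n\,2^{J+1}J^2. \tag{4.9}
$$

For $A=\pi_iX(t)$, each of the $2^{J-1}$ expressions (4.8) has oscillation at most $4J^2\omega$ on $I$. So all the sets $\pi_iX(t)$, $t\in I$, lie in a union $U_i$ of $2^{J-1}$ closed intervals of that length. The connected components of $U_1\times\dots\times U_n$ are finitely many disjoint compact boxes of diameter at most $C_3\omega$. By continuity of $X$, the collection of boxes met by $X(t)$ is locally constant, and hence constant on $I$. This proves (4.9).

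Now let $\tau=C_3\omega\in(0,R_0/2]$, fix $s\in I$, and set

$$
Z(t)=\bigcup_{z\in X(s)}Z((z,s),\tau,t).
$$

By (4.9), for $t\in I$ the balls $B(z,\tau)$ cover $X(t)$, and each of them meets it. Lemma 4.4 gives $d_H(X(t),Z(t))\le C_2\tau^p$. Thus on $I$ each component of $g$ is within $C_2C_3^p\omega^p$ of the corresponding component of $(t,\Phi(Z(t)))$.

The latter is a semialgebraic function of $t$ and of the parameters of $J$ Taylor models, repeated if necessary. By Lemma 4.1 it has at most $D=D(n,m,d,J)$ monotone pieces. Lemmas 4.2 and 4.3 now bound $\sum_l\operatorname{Var}g_l$. Finally, (4.9) applied to each $[s_i,s_{i+1}]$ bounds the sum in the statement by $C_3\sum_l\operatorname{Var}g_l$. ∎

The second lemma is a discrete counterpart of the finite length of tame sweeping processes, due to Daniilidis and Drusvyatskiy [6]. As they do, we compare the motion of a set with the variation of one well-chosen selection.

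**Lemma 4.9.** *There is $D_1=D_1(n,m,d)$ with the following property. Let $Z(t)=Z(w,\tau,t)$, $\theta>0$, and $a_0<\dots<a_k$. Then there are at most $D_1\tau/\theta$ indices $i$ for which some point of $Z(a_i)$ has distance at least $\theta$ from $Z(a_{i+1})$.*

*Proof.* We may assume $k\ge1$. Put $\zeta=\min_i(a_{i+1}-a_i)$ and

$$
W(a)=\{(x,b):\ x\in Z(a),\ b>a,\ \operatorname{dist}(x,Z(b))\ge\theta\}.
$$

If $W(a)$ is nonempty, choose $(\xi(a),b(a))\in W(a)$ with $b(a)<\inf\{b:(x,b)\in W(a)\}+\zeta$. Otherwise choose any $\xi(a)\in Z(a)$. By Lemma 4.1, the choice can be made semialgebraic jointly in $a,\theta,\zeta$, and the parameters of $Z$. Each coordinate of $\xi$ then has at most $D=D(n,m,d)$ monotone pieces. Since $\xi$ takes values in $B(z,\tau)$, we get $\operatorname{Var}\xi\le4nD\tau$.

For an index $i$ as in the statement, $W(a_i)$ is nonempty and $b(a_i)<a_{i+1}+\zeta$. Since $\xi(b(a_i))\in Z(b(a_i))$, the variation of $\xi$ on $[a_i,b(a_i)]$ is at least $\theta$. These intervals are disjoint for indices of equal parity. Hence $D_1=8nD$ suffices. ∎

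*Proof of Theorem 4.6.* Choose $r_0\le R_0/6$ and $h_0$ so small that

$$
3r_0+h_0+Hh_0^{1/q}\le e_0,\qquad 3^p\max(C_0,C_2)\,r_0^{p-\gamma}\le\tfrac1{48}. \tag{4.10}
$$

For each subproblem, $e$ denotes the quantity in Theorem 4.5. If $e\le e_0$ and $\delta=r/12$, then (4.6) gives

$$
\sigma\le r\ \Longrightarrow\ e\le3r,\qquad\qquad\sigma>r\ \Longrightarrow\ e>r/3=4\delta. \tag{4.11}
$$

*Termination and accuracy of Algorithm 1.* The first subproblem has $e\le r_0+\delta\le e_0$. After a rejection, the next value of $e$ is at most $e/2+\delta\le3e/4$. After an acceptance, it is at most $3r+h_0+Hh_0^{1/q}\le e_0$, by Lemma 4.3. So Theorem 4.5 applies to every subproblem. A rejection requires $e>r/3$ and reduces $e$ by a fixed factor, so there are finitely many at each grid point. The bounds in part 1 follow from (4.7) with $e\le3r$.

*Evaluations of Algorithm 1.* Let $(z_i,s_i)$, $i=0,\dots,E$, be the successive base points. Let $\hat e_i$ be the value of $e$ in the rejected subproblem that produces $(z_{i+1},s_{i+1})$. Put $a_i=\operatorname{dist}(z_i,X(s_i))$ and $\Delta_i=d_H(X(s_i),X(s_{i+1}))$. By (4.11) and (4.7),

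$$
\tfrac34\hat e_i\le\hat e_i-\delta\le a_i+\Delta_i+s_{i+1}-s_i,\qquad a_{i+1}\le\tfrac12\hat e_i .
$$

Summing and using $\hat e_i>r/3$, we obtain

$$
\frac{Er}{12}\le\frac14\sum_{i<E}\hat e_i\le r_0+1+\sum_{i<E}\Delta_i. \tag{4.12}
$$

Part 2 follows from Lemma 4.8. With no bound on $|X(t)|$, Lemma 4.3 and Hölder's inequality still give $\sum\Delta_i\le HE^{1-1/q}$. Then (4.12) implies

$$
E\le\max\{48/r,\ (24H/r)^q\}. \tag{4.13}
$$

*Termination and accuracy of Algorithm 2.* We show, by induction on $k$ and then on $j$, that Theorem 4.5 applies to every subproblem and that the final $u_j$ at each grid point has displacement at most $r_j$. Level $0$ is Algorithm 1 with radius $r_0$. For $j\ge1$, the claim for level $j-1$ and (4.7), (4.10), (4.11) give

$$
\operatorname{dist}(u_{j-1},X(t_k))\le C_0(3r_{j-1})^p\le r_{j-1}^\gamma/48\le r_j/48. \tag{4.14}
$$

The subproblem with the old base point $w_j$ has $e\le3r_j+h_0+Hh_0^{1/q}\le e_0$. If the level is renewed, the new subproblem has $e\le r_j/48+r_j/12\le r_j/3$, so its displacement is at most $r_j$. This completes the induction. Part 1 follows by taking $j=S$.

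*Evaluations of Algorithm 2.* Let $E_j$ be the number of evaluations at level $j$. Fix $j\ge1$ and one base point $w=(z,s)$ of level $j-1$. Let $a_0<\dots<a_k$ be the grid points, if any, at which level $j$ is renewed while $w_{j-1}=w$. Write $(z^i,a_i)$ for the resulting base points.

Put $\tau=3r_{j-1}$. By the preceding paragraph, $\|z^i-z\|+|a_i-s|\le r_{j-1}$. By (4.14), a point $\bar x^i\in X(a_i)$ nearest to $z^i$ lies in $B(z,\tau)$. Lemma 4.4 therefore applies at each $a_i$. It shows that $\bar x^i\in Z(w,\tau,a_i)$, and that this set lies within $C_2\tau^p\le r_j/48$ of $X(a_i)$.

For $i<k$, the test with base point $(z^i,a_i)$ failed at $a_{i+1}$. By (4.11),

$$
\operatorname{dist}(z^i,X(a_{i+1}))+a_{i+1}-a_i>r_j/4 .
$$

All the $a_i$ lie in $[s,s+r_{j-1}]$, so at most $8r_{j-1}/r_j$ indices have $a_{i+1}-a_i\ge r_j/8$. For each of the others,

$$
\operatorname{dist}\big(\bar x^i,Z(w,\tau,a_{i+1})\big)\ge\frac{r_j}8-\frac{r_j}{48}-\frac{r_j}{48}=\frac{r_j}{12}.
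$$

Lemma 4.9 allows at most $36D_1r_{j-1}/r_j$ such indices. Thus $k+1\le Ar_{j-1}/r_j$ with $A=9+36D_1$, and consequently

$$
E_jr_j\le A\,E_{j-1}r_{j-1}.
$$

It follows that $\sum_jE_j\le(2A)^SE_0r_0/r$. By (4.13), $E_0$ is bounded independently of $r$ and of the grid. Since $S\le1+\log\log(1/r)/\log\gamma$, part 3 holds with $\beta=\log(2A)/\log\gamma$. ∎

*Proof of Theorem 4.7.* Fix a smooth function $\chi$ supported in the open unit disc of $\mathbb R^2$, with $\chi(u,0)=u$ for $|u|\le1/2$. Let $f_0$ satisfy $\partial_x^2f_0\ge\lambda>0$, and suppose that the graph of its minimizer $x^*(t)$ is a $C^1$ curve of length $\ell$. Put $\omega=(3\epsilon)^{1/d}$. For a grid point $\bar t\ge\omega$ and $\bar x=x^*(\bar t)$, define

$$
f_1(x,t)=f_0(x,t)+\omega^{d+1}\chi\Big(\frac{x-\bar x}\omega,\frac{t-\bar t}\omega\Big).
$$

The derivatives of the added term up to order $d+1$ are bounded uniformly in $\omega\le1$, and its second derivatives tend to zero with $\omega$. Suppose for now that $f_0$ and all such $f_1$ belong to the class when $\epsilon$ is small.

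Run a method on $f_0$. If it makes no evaluation within distance $\omega$ of $(\bar x,\bar t)$, it returns the same point $x$ at $\bar t$ for $f_0$ and $f_1$. From $|\partial_xf_0(x,\bar t)|\le\epsilon$ we get $|x-\bar x|\le\epsilon/\lambda\le\omega/2$ for small $\epsilon$. But then $|\partial_xf_1(x,\bar t)|\ge\omega^d-\epsilon=2\epsilon$, a contradiction.

On a fine enough grid, the discs of radius $2\omega$ about the evaluation points therefore cover the graph over $[\omega,1]$. The length of the graph equals its one-dimensional Hausdorff measure, so

$$
\liminf_{\epsilon\downarrow0}\ 4(3\epsilon)^{1/d}E(\epsilon)\ge\ell. \tag{4.15}
$$

For the first assertion take $f_0=x^2/2-tx$. For small $\epsilon$ we have $\partial_x^2f_1\ge1/2$. So $f_0$ and all the $f_1$ lie in $\mathcal P(q,G,1/4)$ for a fixed $G$, and (4.15) applies.

For $q>d+1$, fix $\theta\in(0,1/2]$ with $\theta|\partial_u^2\chi|\le1/2$. For small $\alpha>0$ put $T=\alpha^{q/(d+1)}\le\alpha$ and

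$$
f_0(x,t)=|x|^q+\alpha^q\Big[\tfrac12(x/\alpha)^2-\theta\chi(x/\alpha,0)\sin(t/T)\Big].
$$

On $(-4,4)\times[0,1]$, the derivatives of $f_0$ up to order $d+1$ are bounded independently of $\alpha$. The function $f_0-|x|^q$ has second derivative in $x$ at least $\alpha^{q-2}/2$. Hence $f_1-|x|^q$ is convex in $x$ once $\epsilon$ is small. Since $|x|^q$ is uniformly convex of order $q$, both $f_0$ and $f_1$ satisfy (1.2) with a $\kappa$ depending only on $q$. They thus belong to a class that is independent of $\alpha$.

The minimizer of $f_0$ is $\alpha u(t)$, where $q|u|^{q-2}u+u=\theta\sin(t/T)$. Its graph has length at least a constant times $\alpha/T=\alpha^{1-q/(d+1)}$. Letting $\alpha\downarrow0$ in (4.15) completes the proof. ∎

## 5. Discussion and practical implementation

Theorem 4.6 counts evaluations and leaves out the work spent on (ModelStep), which in general is a nonconvex problem to be solved to approximate global optimality. The parameters must also satisfy (4.5), and we do not study how to choose them adaptively. This section gives two sufficient conditions for Assumption 3. Under the first, convex quadratic programs (QPs) suffice to solve the subproblem.

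**Proposition 5.1.** *Let $X(t)=\{x^*(t)\}$ be a continuous path along which the MFCQ and the GSSOSC hold, and let Assumption 2 hold with $d=2$.*

1. *Assumption 3 holds with $q=2$ and $K=0$.*
2. *Let $\rho,M$ satisfy (4.5) with the $\rho_0$ of Lemma 5.2 below. If $R$, and then $e_0$, are small enough, a $\delta$-solution with $\delta>0$ in Theorem 4.5 is obtained from $O(\log(1/\delta))$ convex QPs, uniformly in $t$.*
3. *Suppose that the CRCQ also holds along the path. There are $e_1,C>0$, independent of $s$ and $t$, with the following property. Let $\bar y\in\mathbb R^m$ and $\bar\eta=\eta(z,\bar y,s)$. If $\|z-x^*(s)\|+|t-s|+\delta\le e_1$ and $\delta\le\bar\eta+|t-s|$, then the pair $(x,y)$ of Theorem 4.5 satisfies*
$$
\eta(x,y,t)+\|x-x^*(t)\|\le C(\bar\eta+|t-s|)^2. \tag{5.1}
$$

Part 3 covers the hypotheses of [15, Theorem 4.8], where $\nabla_xc$ does not depend on $t$. For $0<\gamma<1$, (5.1) gives the conclusion $\eta\le\bar\eta^{1+\gamma}$ of that theorem whenever $\bar\eta$ is small and $|t-s|$ is at most a small fixed multiple of $\bar\eta^{(1+\gamma)/2}$. The thresholds are now uniform, and no vertex multiplier or strongly active set has to be known.

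The proof uses the following form of Kojima's strong stability theorem [12]. We include the short argument.

**Lemma 5.2.** *Under the standing hypotheses of Proposition 5.1, there is $\rho_0$ such that each $\rho\ge\rho_0$ admits $\kappa,R_2>0$ with the following property. Let $t\in[0,1]$, and let $U\subset B(x^*(t),R_2)$ be a ball. Let $\tilde f,\tilde c$ be within $R_2$ of $f(\cdot,t),c(\cdot,t)$ in $C^2(U)$. If $u\in U$ is stationary for $\tilde\phi=\tilde f+\rho v(\tilde c)$, then*

$$
\tilde\phi(x)\ge\tilde\phi(u)+\kappa\|x-u\|^2\qquad\text{for all }x\in U.
$$

*Proof.* The multipliers along the path have a common bound $B_0$ in $\|\cdot\|_\infty$, since otherwise a limit of normalized multipliers would violate the MFCQ. Put $\rho_0=B_0+1$.

Suppose that the claim fails with $\kappa=R_2=1/k$ for every large $k$. Denote the corresponding data by $t_k,\tilde f_k,\tilde c_k,u_k,x_k$, and the vector in the stationarity condition by $y_k$. Put $\tau_k=\|x_k-u_k\|>0$. Along a subsequence, $t_k\to\bar t$, $y_k\to\bar y$, $(x_k-u_k)/\tau_k\to\xi$, and $u_k,x_k\to\bar x=x^*(\bar t)$.

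The graph of $\partial v$ is closed, so $\bar y$ is a multiplier at $\bar x$. Hence $\|y_k\|_\infty\le\rho-1/2$ for large $k$. This forces $v(\tilde c_k(u_k))=0$ and $y_{k,i}\tilde c_{k,i}(u_k)=0$ for all $i$. Writing $v_i$ for the $i$th summand of $v$ and expanding the Lagrangian, we get

$$
\frac{\tau_k^2}k>\frac{\tau_k^2}2\,\xi^T\nabla^2_{xx}\mathcal L(\bar x,\bar y,\bar t)\xi+o(\tau_k^2)+\sum_i\big[y_{k,i}\tilde c_{k,i}(x_k)+\rho v_i(\tilde c_{k,i}(x_k))\big].
$$

Each bracket is nonnegative, so $\xi^T\nabla^2_{xx}\mathcal L\,\xi\le0$. If $i\in\mathcal E$ or $\bar y_i>0$, then for large $k$ we have $\tilde c_{k,i}(u_k)=0$, and the bracket is at least a fixed positive multiple of $|\tilde c_{k,i}(x_k)|$. Thus $\tilde c_{k,i}(x_k)=O(\tau_k^2)$, and $\nabla_xc_i(\bar x,\bar t)^T\xi=0$. This contradicts the GSSOSC. ∎

*Proof of Proposition 5.1.* Part 1 is Lemma 5.2 for the unperturbed data, with $\rho=\rho_0$ and $u=x^*(t)$.

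For part 2, write $\psi=\tilde f+\rho v(\tilde c)$ with $\tilde f=f^w(\cdot,t)+M\|\cdot-z\|^3$ and $\tilde c=c^w(\cdot,t)$. Since $e_0\le R/4$, for small $R$ the ball $U=B(z,R)$ lies in $B(x^*(t),R_2)$, and these functions are within $R_2/2$ of the data in $C^2(U)$. By (4.6) an exact minimizer $u^*$ of (ModelStep) is within $3e_0$ of $z$. It is therefore stationary, and Lemma 5.2 gives quadratic growth of $\psi$ about $u^*$. Since $\psi(z)-\psi(u^*)=O(e_0)$, the level set $\{u\in U:\psi(u)\le\psi(z)\}$ lies in $B(z,R/2)$ when $e_0$ is small.

We apply the prox-linear method (cf. [9]), starting at $z$. It sets $u^+=u+\Delta u$, where $\Delta u$ minimizes

$$
\nabla\tilde f(u)^T\Delta u+\rho\,v\big(\tilde c(u)+\nabla\tilde c(u)^T\Delta u\big)+\tfrac\lambda2\|\Delta u\|^2 .
$$

With slack variables this is a convex QP. Fix $\lambda$, independently of $e_0$, so large that $\|\Delta u\|\le R/2$ and the error from linearizing $\tilde f,\tilde c$ in $\psi$ on $U$ is at most $\frac\lambda2\|\Delta u\|^2$. Strong convexity in $\Delta u$ gives

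$$
\psi(u^+)\le\psi(u)-\tfrac\lambda2\|\Delta u\|^2 .
$$

So the iterates remain in the level set, and $\|\Delta u\|^2=O(e_0)$.

By the optimality conditions of the QP, $u^+$ is stationary for the penalty function of $\tilde f-a^T(\cdot-u^+)$ and $\tilde c+b$, for some $a=O(\|\Delta u\|)$ and $b=O(\|\Delta u\|^2)$. For small $e_0$, Lemma 5.2 applies to these functions. Taking $x=u^*$ there gives

$$
\psi(u^+)-\psi(u^*)\le\frac{\|a\|^2}{4\kappa}+2\rho\|b\|_1\le C'\big(\psi(u)-\psi(u^+)\big)
$$

with a uniform constant $C'$. Each QP thus reduces the optimality gap by the factor $C'/(1+C')$, which proves part 2.

For part 3 we use the theorem of Ralph and Dempe [20, Theorem 2]. It states that under the MFCQ, the CRCQ, and the GSSOSC, a $C^2$ parametric program has, for nearby parameters, a unique local solution near the given one, and that this solution is locally Lipschitz in the parameter. We apply it to the objective $f(x,s)-a^Tx$ and the constraint functions $c(x,s)+b$, with parameter $(s,a,b)$. In particular, $x^*$ is Lipschitz on $[0,1]$.

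Given $(z,\bar y,s)$, put $b_{\mathcal E}=-c_{\mathcal E}(z,s)$ and $b_{\mathcal I}=-\min(c(z,s),\bar y)_{\mathcal I}$. Put also $y'_{\mathcal E}=\bar y_{\mathcal E}$, $y'_{\mathcal I}=\bar y_{\mathcal I}+b_{\mathcal I}$, and $a=\nabla_x\mathcal L(z,y',s)$. Then $(z,y')$ is a KKT pair of the perturbed program, and $\|a\|+\|b\|=O(\bar\eta)$.

If $\|z-x^*(s)\|$ and $\bar\eta$ are small, the MFCQ and compactness give $\|y'\|_\infty\le B_0+1$. Then $z$ is a local solution of the perturbed program, by Lemma 5.2. Covering $[0,1]$ by finitely many of the neighborhoods from [20], we obtain uniformly in $s$

$$
\|z-x^*(s)\|\le C''\eta(z,\bar y,s)\qquad\text{for } z\text{ near }x^*(s).
$$

When $\bar\eta$ is not small, this bound holds after enlarging $C''$. Hence $e=O(\bar\eta+|t-s|)$ in Theorem 4.5, and (4.7) bounds $\eta(x,y,t)$ as claimed. The same error bound at $(x,y,t)$ gives the rest of (5.1). ∎

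For analytic data, no second-order condition is needed if the degree of the model is high enough.

**Proposition 5.3.** *Let $f$ and $c$ be real analytic, let Assumption 1 hold, and let the MFCQ hold at every point of every $X(t)$. Suppose that, for some $R'>0$ and all $t$, $X(t)$ is the solution set of (1.1) restricted to $\{x:\operatorname{dist}(x,X(t))\le R'\}$. Then (1.2) holds with $K=0$ and some $q$. Hence Theorem 4.6 applies for every $d\ge2$ with $d>q-1$.*

*Proof.* Under the MFCQ, the distance to the feasible set is bounded by a multiple of the violation, locally uniformly in $(x,t)$ [21]. The graph of $X$ is compact. So there are $C$ and $R_0\in(0,1]$ such that every $x$ with $\operatorname{dist}(x,X(t))\le R_0$ is within $Cv(c(x,t))$ of a feasible $x'$ with $\operatorname{dist}(x',X(t))\le R'$. Let $f^*(t)$ be the value of $f(\cdot,t)$ on $X(t)$. For large $\rho_0$,

$$
\phi_{\rho_0}(x,t)\ge f(x',t)+v(c(x,t))\ge f^*(t),
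$$

and $\phi_{\rho_0}(x,t)=f^*(t)$ only if $x\in X(t)$.

Near any given parameter value, $X(t)$ is therefore the set of minimizers of $\phi_{\rho_0}(\cdot,t)$ over a fixed finite union of closed balls. Hence the graph of $X$ is subanalytic. The functions $\phi_{\rho_0}(x,t)-f^*(t)$ and $\operatorname{dist}(x,X(t))$ are then continuous, nonnegative, and subanalytic on the compact set where the distance is at most $R_0$, and they have the same zeros. By the Łojasiewicz inequality [3, Theorem 6.4], the first is bounded below by a positive multiple of a power of the second. ∎

## 6. Conclusion

For a continuously moving compact solution set, uniform growth of the penalty function with order $q<d+1$ gives a uniform one-step estimate and finite termination. With boundedly many branches the number of evaluations is $O(\epsilon^{-1/d})$, which is optimal for deterministic methods when $q\ge2$. For general compact solution sets the same bound holds up to logarithms. It fails for $q>d+1$.

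Three questions are not settled here: whether the bound persists at $q=d+1$, whether the logarithmic factor for Algorithm 2 can be removed, and for which problems beyond those of Proposition 5.1 the subproblem can be solved efficiently.
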